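# Adam Converges on Locally Lipschitz Nonconvex Problems with Integrable Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu (2026a) proved that Adam, with bias correction and a randomly scaled learning rate, converges in nonsmooth nonconvex optimization. That theorem needs a globally Lipschitz objective and a global bound on a noise moment of order $p>4/3$. The analyses of clipped Adam also need global bounds. Deep ReLU networks generally violate them, because their gradients grow with the weights.

We remove both assumptions for the same algorithm and the same stationarity criterion. It suffices that the objective is bounded below and that the stochastic gradients are uniformly integrable on bounded sets. No coercivity, growth condition, or moment of order above one is needed. Tuned for accuracy $\varepsilon$, Adam stays with high probability in an explicit bounded region that does not depend on any Lipschitz or noise constant, and only the oracle on that region affects its complexity.

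If gradients and $p$-th noise moments are bounded on one sufficiently large sublevel set, for any $p\in(1,2]$, a tuned stabilizer gives the high-probability rate $1/T^{\frac{2(p-1)}{5p-3}}$. At $p=2$ this is $1/T^{2/7}$, compared with $1/T^{2/13}$ in expectation under global assumptions. The failure probability enters only through logarithms in lower-order terms. A horizon-free schedule attains the same rate at all times, up to a factor $\ln^2T$.

## 1 Introduction

Adam (Kingma and Ba, 2015) is routinely applied to objectives that are neither convex nor smooth. Its finite-time theory for such objectives comes from Online-to-Nonconvex Conversion (O2NC) (Cutkosky et al., 2023). After several results for modified updates, Liu (2026a) treated the original method with exponentially distributed learning rates. Under $p$-th moment noise with $p\in(4/3,2]$, he obtained the expected rate $1/T^{\frac{2(3p-4)}{19p-12}}$.

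These analyses bound the gradient and the noise on all of $\mathbb R^d$, which excludes even least squares. Replacing the global constants by local ones is not a formality. Adam is not a descent method, its random steps are unbounded, and one large gradient affects many later updates. There is also a circularity: a larger region has larger constants, these call for more iterations, and more iterations let the method travel farther. We therefore ask:

> *Does Adam have a finite-time guarantee when the objective and the noise are controlled only locally?*

### 1.1 Our Contributions

We give a positive answer for coordinatewise Adam with bias correction and $\beta_1=\beta_2$, the choice behind all the explicit rates of Liu (2026a).

- **Local assumptions.** Adam finds an approximate stationary point of every lower-bounded problem with locally uniformly integrable stochastic gradients (Theorem 1, Corollary 1). Its complexity depends only on a ball of radius $O(\sqrt d\Delta/\varepsilon)$, where $\Delta$ is the initial gap. It is polynomial in $1/\varepsilon$ for unregularized ReLU networks of fixed size.
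- **A faster rate, with high probability.** Under bounds on a sublevel set, we obtain the rate $1/T^{\frac{2(p-1)}{5p-3}}$ for every $p\in(1,2]$, with no logarithm in the leading term (Corollary 2). Momentum SGD cannot achieve our dependence on the failure probability (Proposition 1).
- **The iterates themselves.** Most of the unaveraged iterates are Goldstein stationary (Corollary 3).
- **No horizon.** One run with a fixed schedule has a guarantee at every time (Theorem 2). Under the assumptions of Liu (2026a), this gives an almost sure rate and answers the last open question of that paper.

### 1.2 Related Work

**Adam.** For generalized smooth objectives, Li et al. (2023) used stopping times to bound gradients along the trajectory. Our localization follows that idea, but has no descent lemma available. For smooth objectives with heavy-tailed noise, Jin et al. (2026) found sharp rates when $\beta_2=1-1/T$. Kim and Fan (2026) reached the optimal expected rate in the smooth case with stabilizers of order $(1-\beta_2)^{-\frac{2-p}{2p}}$, and our stabilizer has the same order. Chezhegov et al. (2025) showed that Adam with $\beta_2=1-1/T$ can depend polynomially on the inverse failure probability. Our second-moment memory is much shorter.

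**Online-to-Nonconvex Conversion.** Exponential random scaling is due to Zhang and Cutkosky (2024). Ahn et al. (2024) interpreted Adam as Follow-the-Regularized-Leader (FTRL), and Ahn and Cutkosky (2024) proved the complexity $O(\varepsilon^{-7/2})$ for clipped Adam. Pang (2026) studied Adam with a scalar second moment. He obtained the exponent of Liu (2026a) without clipping, and the complexity $O(\varepsilon^{-\frac p{p-1}-\frac32})$ with clipping. These bounds hold in expectation under global assumptions.

**Nonsmooth nonconvex optimization.** Finite-time bounds for the stationarity notion of Goldstein (1977) begin with Zhang et al. (2020). For globally Lipschitz objectives with heavy-tailed noise, Liu et al. (2024) gave a high-probability bound using clipping, and Liu (2026b) gave matching upper and lower bounds in expectation. An anytime method for this notion appears in arXiv:2612.10233. Beyond global Lipschitzness, Xia et al. (2025) study randomized smoothing under a growth condition, and Kovalev (2026) focuses on convex problems. For locally Lipschitz objectives, Xiao et al. (2024) prove asymptotic convergence of Adam-type methods, assuming bounded iterates.

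## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\wedge,\vee$ for minimum and maximum. Operations on vectors are coordinatewise, with $0/0=0$. The symbols $C$ and $\lesssim$ involve only absolute constants. For $p\in(1,2]$, let $q=p/(p-1)$. The stabilizer of Adam is $\epsilon$, and the target accuracy is $\varepsilon$.

**Objective.** We minimize a continuous $F:\mathbb R^d\to\mathbb R$ from an initial point $x_1$. For $\Gamma,R\in(0,\infty]$, define the closed set
$$\mathcal X(\Gamma,R)=\{x:\ F(x)\le F(x_1)+\Gamma,\ \|x-x_1\|_2\le R\}.$$

**Assumptions.** The first three are those of Liu (2026a), except that we do not require differentiability.

**Assumption 1 (Lower boundedness).** There is $\Delta\in(0,\infty)$ with $F(x_1)-\inf F\le\Delta$.

**Assumption 2 (Well-behavedness).** There is a Borel vector field, denoted $\nabla F$, such that $F(x)-F(y)=\int_0^1\langle\nabla F(y+t(x-y)),x-y\rangle\,\mathrm dt$ for all $x,y$.

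**Assumption 3 (Unbiasedness).** The oracle $g$ is measurable, and $\mathbb E_Z[g(x;Z)]=\nabla F(x)$ for all $x$.

Assumption 2 holds for the gradient of a differentiable, locally Lipschitz function. It also holds for Borel selections of conservative fields, such as backpropagation in a ReLU network (Bolte and Pauwels, 2021). The next condition replaces both global Lipschitzness and the global moment bound.

**Assumption 4 (Local uniform integrability).** For every bounded set $\mathcal B$ and $i\in[d]$,
$$\lim_{M\to\infty}\ \sup_{x\in\mathcal B}\ \mathbb E\big[|g_i(x;Z)|\,\mathbf 1[|g_i(x;Z)|>M]\big]=0.$$

It holds whenever, on each bounded set, $\|g(x;Z)\|_2$ is dominated by an integrable function of $Z$. We quantify it as follows.

**Definition 1.** Let $N>1$. A pair $L,\nu\in\mathbb R^d_{>0}$ is *$N$-admissible on $\mathcal X$* if, for all $x\in\mathcal X$ and $i\in[d]$,
$$\mathbb E|g_i(x;Z)|\le L_i\le\sqrt N\nu_i,\qquad \mathbb E\Big[\frac{g_i(x;Z)^2}{N\nu_i}\wedge|g_i(x;Z)|\Big]\le\nu_i.$$

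Informally, $\nu_i$ is the accuracy of an average of $N$ samples of coordinate $i$. For $G\in\mathbb R^d_{>0}$, $\sigma\in\mathbb R^d_{\ge0}$ and $p\in(1,2]$, we call the oracle *$(G,\sigma,p)$-bounded on $\mathcal X$* if $|\nabla_iF|\le G_i$ and $\mathbb E|g_i-\nabla_iF|^p\le\sigma_i^p$ on $\mathcal X$ for all $i$. Liu (2026a) assumes this with $\mathcal X=\mathbb R^d$.

**Fact 1.**

(a) Increasing $\nu$ preserves admissibility.

(b) Under Assumption 4, for every bounded $\mathcal X$ there is an $L$ such that, for any $\nu$, the pair $(L,\nu)$ is $N$-admissible on $\mathcal X$ for all large $N$.

(c) If the oracle is $(G,\sigma,p)$-bounded on $\mathcal X$, then $L=G+\sigma$ and $\nu=8(GN^{-1/2}+\sigma N^{-1/q})$ are $N$-admissible on $\mathcal X$.

*Proof.* See Appendix A. ∎

**Metric.** We keep the criterion used by Liu (2026a).

**Definition 2** (Ahn and Cutkosky, 2024). For $\lambda>0$,
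$$\|\nabla F(x)\|_1^{[\lambda]}=\inf\big\{\|\mathbb E\nabla F(y)\|_1+\lambda\,\mathbb E\|y-x\|_2^2\big\},$$
where the infimum is over random vectors $y$ with mean $x$ for which the expectations exist.

**Two notions.** The output is also unchanged, and comes from Ahn et al. (2025). Given $\beta\in(0,1)$, put
$$N=\frac1{1-\beta},\qquad n_t=N(1-\beta^t).$$
The *moving average* of the iterates is $\bar x_t=(1-1/n_t)\bar x_{t-1}+x_t/n_t$, with $\bar x_1=x_1$. The *random index* $\tau\in[T]$ has $\Pr[\tau=t]=(1-\beta^t)/T$ for $t<T$, and $\Pr[\tau=T]=n_T/T$.

## 3 Adam and Its Convergence Rates

> **Algorithm 1: Adam with $\beta_1=\beta_2=\beta$** (Kingma and Ba, 2015)
>
> **Input:** $x_1$, $\beta\in(0,1)$, learning rates $\gamma_t$, stabilizer $\epsilon\ge0$. Set $m_0=v_0=0$.
>
> For $t=1,\dots,T$:
> 1. $g_t=g(x_t;Z_t)$, with a fresh sample $Z_t$
> 2. $m_t=\beta m_{t-1}+(1-\beta)g_t$ and $\hat m_t=m_t/(1-\beta^t)$
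> 3. $v_t=\beta v_{t-1}+(1-\beta)g_t^2$ and $\hat v_t=v_t/(1-\beta^t)$
> 4. $x_{t+1}=x_t-\gamma_t\hat m_t/(\epsilon+\sqrt{\hat v_t})$

Throughout, the $\alpha_t\sim\mathrm{Exp}(1)$ are independent of each other and of the samples. For a failure probability $\delta\in(0,1)$, we write $\ell=\ln(4T/\delta)$.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Under Assumptions 1–3, run Algorithm 1 with any $\epsilon\ge0$ and $\gamma_t=\gamma\alpha_t$, where $\gamma>0$. Given $L,\nu\in\mathbb R^d_{>0}$, define*
$$S=\sum_{i=1}^d\Big(\epsilon+\frac{N\nu_i^2}{\epsilon\vee\nu_i}\Big),\qquad Q=\frac\Delta{\gamma T}+\frac SN,\qquad V=d\wedge\frac Q\epsilon,$$
*with $V=d$ if $\epsilon=0$. Suppose that $T\ge N\ell\,(\ell+\|L\|_1/\|\nu\|_1)$, and that $(L,\nu)$ is $N$-admissible on $\mathcal X(\Gamma,R)$ for some*
$$\Gamma\ge C_0\gamma TS/N,\qquad R\ge C_0\gamma T\sqrt V.$$
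*Then, with probability at least $1-\delta$, all of $x_1,\dots,x_{T+1}$ lie in $\mathcal X(\Gamma,R)$, and for every $\lambda>0$,*
$$\mathbb E_\tau\big[\|\nabla F(\bar x_\tau)\|_1^{[\lambda]}\big]\lesssim\sqrt{Q\big(d\epsilon+\sqrt N\|\nu\|_1\big)}+\lambda\gamma^2N^2V.$$

*Proof.* See Section 5. ∎

The expectation is over the index alone, so the left side is a weighted average along the realized trajectory. No bound on the oracle is used outside $\mathcal X(\Gamma,R)$.

### 3.1 Convergence Rate of Adam with Known Local Parameters

In Theorem 1, the region depends on $\nu$ and $\nu$ depends on the region. The following tuning breaks this circle. Let
$$\mathcal X_\varepsilon=\mathcal X\big(3C_0\Delta,\ 2C_0\sqrt d\,\Delta/\varepsilon\big).$$

**Corollary 1.** *Under Assumptions 1–4, for every $\varepsilon>0$ there are $N>1$ and an $N$-admissible pair $(L,\nu)$ on $\mathcal X_\varepsilon$ with $\sqrt d\|\nu\|_2\le\varepsilon$.*

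*Given any such $N,L,\nu$, Assumptions 1–3 suffice for the following. Let $\lambda>0$, and choose*
$$T\ge N\Big(\frac{\sqrt{\lambda d}\,\Delta}{\varepsilon^{3/2}}+\frac{\|L\|_1\ell}\varepsilon+\ell^2\Big),\qquad\beta=1-\frac1N,\quad\epsilon=\frac{\sqrt N\varepsilon}d,\quad\gamma=\frac{\sqrt N\Delta}{\varepsilon T}.$$
*With probability at least $1-\delta$, Adam stays in $\mathcal X_\varepsilon$ and $\mathbb E_\tau\|\nabla F(\bar x_\tau)\|_1^{[\lambda]}\lesssim\varepsilon$.*

*Proof.* Existence follows from Fact 1(b), since $\mathcal X_\varepsilon$ is bounded. Replace each $\nu_i$ by $\nu_i\vee(\varepsilon/d)$. Then $\varepsilon\le\|\nu\|_1\le\sqrt d\|\nu\|_2\le\sqrt2\varepsilon$, and so
$$S\le3\sqrt N\varepsilon,\qquad Q\le4\varepsilon/\sqrt N,\qquad V\le4d/N.$$
Hence $\gamma TS/N\le3\Delta$ and $\gamma T\sqrt V\le2\sqrt d\Delta/\varepsilon$, and Theorem 1 applies on $\mathcal X_\varepsilon$. Its first term is at most $C\varepsilon$. Its second term is at most $4\lambda dN^2\Delta^2/(\varepsilon T)^2\le4\varepsilon$. ∎

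A moment bound makes $N$ explicit.

**Corollary 2.** *Under Assumptions 1–3, if the oracle is $(G,\sigma,p)$-bounded on $\mathcal X_\varepsilon$, the guarantee of Corollary 1 holds with*
$$L=G+\sigma,\qquad N=2+\Big(\frac{16\sqrt d\|G\|_2}\varepsilon\Big)^2+\Big(\frac{16\sqrt d\|\sigma\|_2}\varepsilon\Big)^q.$$
*In particular, for a fixed problem and a fixed $\lambda$:*

- *If the oracle is $(G,\sigma,p)$-bounded on the sublevel set $\mathcal X(3C_0\Delta,\infty)$, then $T=O\big(\varepsilon^{-q}(\varepsilon^{-3/2}+\ell/\varepsilon+\ell^2)\big)$ iterations suffice. The rate is therefore $O\big(T^{-\frac{2(p-1)}{5p-3}}\big)$ whenever $\ell\le T^{\frac{p-1}{5p-3}}$.*
- *If $\mathbb E\|g(x;Z)\|_2^p\le A(1+\|x\|_2)^{kp}$ for some $A,k\ge0$ and all $x$, then $T=O\big(\varepsilon^{-q(k+1)}(\varepsilon^{-3/2}+\ell\varepsilon^{-(k+1)}+\ell^2)\big)$ iterations suffice.*

*Proof.* Apply Fact 1(c). In the second case, $G$ and $\sigma$ are $O(\varepsilon^{-k})$ on $\mathcal X_\varepsilon$. ∎

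The first case includes every coercive problem whose stochastic gradients have locally bounded $p$-th moments. The second includes ReLU networks of depth $k+1$ with the logistic loss and inputs that have a finite $p$-th moment.

Under the global assumptions of Liu (2026a), the criterion never exceeds $\|G\|_1$, so $\delta=1/T$ gives the same rate in expectation. At $p=2$ the complexity drops from $\varepsilon^{-13/2}$ to $\varepsilon^{-7/2}$. For every $p$, the exponent equals that of clipped Adam (Ahn and Cutkosky, 2024; Pang, 2026).

The faster rate has two costs. The stabilizer is of order $\|G+\sigma\|_2/\sqrt d$ when $p=2$, and it grows with $N$ when $p<2$. Also, $N$ involves $\sqrt d\|\cdot\|_2$ in place of $\|\cdot\|_1$. These norms agree for balanced coordinates and differ by at most $\sqrt d$.

**Remark 1.** Localization to a sublevel set needs no stabilizer. In the first case of Corollary 2, let $p>4/3$ and take $\epsilon=0$, $N=T^{\frac{8p}{19p-12}}$, $\nu$ from Fact 1(c), and $\gamma=\Delta/(T\|\nu\|_1)$. For fixed $\delta$ and large $T$, Theorem 1 gives $O(N^{1/4-1/q}+N^{2+2/q}/T^2)=O\big(T^{-\frac{2(3p-4)}{19p-12}}\big)$. This is the rate of Liu (2026a), now with high probability and without global bounds.

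**Corollary 3.** *In Corollary 1, take $\lambda=\varepsilon/r^2$ for some $r>0$. With probability at least $1-\delta$, for at least nine tenths of the indices $t\le T-\lceil N\rceil$, the convex hull of $\{\nabla F(y):\|y-x_t\|_2\le Cr\}$ contains a vector of $L_1$ norm at most $C\varepsilon$.*

*Proof.* See Appendix B. ∎

Under bounds on the sublevel set, the leading term of this complexity is $r^{-1}\varepsilon^{-\frac{2p-1}{p-1}}$. These are the exponents of the dimension-free Euclidean lower bound of Liu (2026b). We do not claim optimality in fixed dimension.

Even with a large stabilizer, the term $\sqrt{\hat v_t}$ is essential. The next example adapts the rare-shock construction of Sadiev et al. (2023).

**Proposition 1.** *For every $T$ and $p\in(1,2]$, there is a problem on $\mathbb R$ with $\Delta=1$ and a globally $(1,1,p)$-bounded oracle such that the following holds for all $\beta$ and $\gamma>0$. With probability at least $(4T+1)^{-p}/20$, the method $x_{t+1}=x_t-\gamma\alpha_t\hat m_t$ has $\|\nabla F(\bar x_t)\|_1^{[1]}\ge1/2$ for every $t\le T$.*

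*Proof.* Let $F(x)=|x|$, $x_1=1$ and $g(x;Z)=\operatorname{sgn}(x)+Z\mathbf 1[x=1]$. Here $Z=\pm(4T+1)$ with probability $(4T+1)^{-p}/2$ each, and $Z=0$ otherwise.

By Markov's inequality, the event $\{g_1=-4T,\ \alpha_1\ge1,\ \sum_{t\le T}\alpha_t<4T\}$ has probability at least $\frac12(4T+1)^{-p}(e^{-1}-\frac14)$. On it, $x_2\ge1+4T\gamma$, and by induction $\hat m_t\le1$ and $x_{t+1}>1$ for all $t\le T$. Thus $\bar x_t\ge1$. At such a point, any $y$ with $\Pr[y\le0]=\pi$ has value at least $(1-2\pi)_++\pi\ge1/2$ in Definition 2. ∎

### 3.2 Convergence Rate of Adam with an Unknown Horizon

Let $\theta=1/(2q+3)$, so that $2\theta=\frac{2(p-1)}{5p-3}$. Fix $\gamma,\epsilon>0$. At step $t$, use the decay rate $1-1/n_t$ for both moments, the stabilizer $\epsilon_t$, and the learning rate $\eta_t\alpha_t$, where
$$n_t=t^{2q\theta},\qquad\epsilon_t=\epsilon\,t^{(q-2)\theta},\qquad\eta_t=\frac{\gamma\,t^{-(q+1)\theta}}{\ln^2(et)}.\tag{1}$$
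The first decay rate is zero, so the bias-correction factors equal one. The average $\bar x_t$ uses the same $n_t$. At $p=2$, the stabilizer is constant.

**Theorem 2.** *Under Assumptions 1–3, let the oracle be $(G,\sigma,p)$-bounded on $\mathcal X(\Gamma,\infty)$ for some $\Gamma\in(0,\infty]$. There is $A=A(p,d,G,\sigma,\epsilon)$ such that, if $A\gamma\ln(2/\delta)<\Gamma$, the following holds with probability at least $1-\delta$. Adam with schedule (1) never leaves $\mathcal X(\Gamma,\infty)$, and for all $T\ge1$ and $\lambda>0$,*
$$\frac1T\sum_{t=1}^T\|\nabla F(\bar x_t)\|_1^{[\lambda]}\le A'(1+\lambda)\,T^{-\frac{2(p-1)}{5p-3}}\ln^2(eT),$$
*where $A'$ depends only on $p,d,G,\sigma,\epsilon,\gamma,\Delta$ and $\delta$.*

*Proof.* See Appendix C. ∎

The assumptions of Liu (2026a) correspond to $\Gamma=\infty$. In that case every $\gamma,\epsilon>0$ is allowed and only $p$ must be known. Since $\delta$ is arbitrary, the rate then holds almost surely.

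## 4 Understanding Adam via a Confined Process

This section gives the two probabilistic tools that we use in place of a regret bound.

### 4.1 Exponential Stochastic Inequalities

Given a $\sigma$-field $\mathcal F$ and a constant $c>0$, write $X\preceq_cb$ if $\mathbb E[e^{(X-b)/c}\mid\mathcal F]\le1$. This notation and its rules come from Koolen et al. (2016) and Grünwald et al. (2023).

- **(E1)** The relation remains true when $c$ increases, by Jensen's inequality.
- **(E2)** If $X_j\preceq_{c_j}b_j$ for finitely many $j$, then $\sum X_j\preceq_{\sum c_j}\sum b_j$. This follows from convexity of the exponential and needs no independence.
- **(E3)** Suppose $X_t-b_t$ is $\mathcal F_t$-measurable and $X_t\preceq_cb_t$ given $\mathcal F_{t-1}$, for each $t$. Then $\exp(\sum_{k\le t}(X_k-b_k)/c)$ is a supermartingale, so the partial sums satisfy the relation at the same scale $c$. By Ville's maximal inequality, for any $\ell>0$, with probability at least $1-e^{-\ell}$ we have $\sum_{k\le t}(X_k-b_k)\le c\ell$ for all $t$.

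### 4.2 The Confined Process

From now on $m_t,v_t$ denote the *bias-corrected* moments. They satisfy
$$m_t=(1-1/n_t)m_{t-1}+g_t/n_t,\qquad v_t=(1-1/n_t)v_{t-1}+g_t^2/n_t.\tag{2}$$
Let $z_t=m_t/(\epsilon+\sqrt{v_t})$. Jensen's inequality gives $m_t^2\le v_t$, so $\|z_t\|_\infty\le1$.

Fix a closed set $\mathcal X\ni x_1$ on which $(L,\nu)$ is $N$-admissible. The *confined process* is a device for the analysis. It starts from $g_1=g(x_1;Z_1)$ and $f_1=\nabla F(x_1)$, updates the moments by (2), and sets
$$\alpha_t^\star=\sup\{u\ge0:\ x_t-\gamma u'z_t\in\mathcal X\text{ for all }u'\in[0,u]\},\qquad x_{t+1}=x_t-\gamma(\alpha_t\wedge\alpha_t^\star)z_t,$$
$$g_{t+1}=g(x_{t+1};Z_{t+1})\mathbf 1[\alpha_t<\alpha_t^\star],\qquad f_{t+1}=\nabla F(x_{t+1})\mathbf 1[\alpha_t<\alpha_t^\star].$$
This process never leaves $\mathcal X$. Let $\mathcal F_t$ be generated by $Z_1,\alpha_1,\dots,\alpha_{t-1},Z_t$. Given $\mathcal F_t$ and $\alpha_t$, the vector $g_{t+1}$ has mean $f_{t+1}$ and obeys the bounds of Definition 1.

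**Fact 2.** If the confined iterates $x_2,\dots,x_{T+1}$ are interior points of $\mathcal X$, they equal the iterates of Adam, and $f_t=\nabla F(x_t)$ for $t\le T+1$.

*Proof.* If $\alpha_t\ge\alpha_t^\star$, then $x_{t+1}$ lies on the boundary of $\mathcal X$. So no step is truncated, and the claim follows by induction. ∎

The random-scaling identity of Zhang and Cutkosky (2024) survives truncation.

**Lemma 1.** *With $c=2\gamma\sqrt N\|L\|_1$, given $\mathcal F_t$,*
$$F(x_{t+1})-F(x_t)+\gamma\langle f_{t+1},z_t\rangle\preceq_c11\gamma\sum_i\nu_i|z_{t,i}|.$$

*Proof.* Let $\varphi(u)=-\gamma\langle\nabla F(x_t-\gamma uz_t),z_t\rangle\mathbf 1[u<\alpha_t^\star]$. Then $|\varphi|\le b:=\gamma\sum_iL_i|z_{t,i}|\le c/(2\sqrt N)$. By Assumption 2, the left side equals $X=\int_0^{\alpha_t}\varphi(u)\,\mathrm du-\varphi(\alpha_t)$.

Both terms of $X$ have mean $\int_0^\infty\varphi(u)e^{-u}\,\mathrm du$, so $\mathbb EX=0$. Also $|X|\le b(1+\alpha_t)$. Using $e^y\le1+y+y^2e^{|y|}/2$ and $\mathbb E[(1+\alpha_t)^2e^{(1+\alpha_t)/2}]=26\sqrt e<44$, we get
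$$c\ln\mathbb Ee^{X/c}\le22b^2/c\le11b/\sqrt N.$$
The claim follows from $L_i\le\sqrt N\nu_i$. ∎

## 5 Theoretical Analysis

We track the sum of $F$ and a kinetic energy for the confined process. The natural energy is proportional to $m^2/(\epsilon+\sqrt v)$. It is the FTRL potential behind Ahn et al. (2024), and it appears in the Lyapunov function of Barakat and Bianchi (2021). However, it inherits the tails of the noise. Our main step is to add a term $v/H$ to its denominator, in the analysis only. The energy then rises by at most $H/2$ in one step, whatever the gradient is.

### 5.1 Useful Auxiliary Quantities

Consider the step from $t$ to $t+1$. We drop the time index and mark new values by a prime. Put $a=1/n'$ and $\rho=n+1-n'$. The lemmas below use only
$$1\le n\le n'\le N,\qquad n'>1,\qquad\rho\ge n/N.\tag{3}$$
These imply $aN\ge1$, $\sqrt a\le a\sqrt N$, $n'\le2n$ and $1/\rho\le2aN$.

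Fix a coordinate and drop its index too. Choose $s$ and $H$ with
$$s\ge\epsilon\vee\sqrt N\nu,\qquad H\ge\sqrt NL+2s,\qquad\text{and either (I) }\epsilon s\ge N\nu^2\text{ or (II) }s\ge N\nu.\tag{4}$$
Let $w$ be the average, as in (2), of the noise terms $g_k-f_k$. For $\Lambda>0$, define
$$D(v)=\epsilon+\sqrt v+\frac vH,\qquad\Phi=\frac{m^2}{D(v)},\qquad K=\frac n2\Phi,$$
$$Y=\sqrt{N\nu^2+v+nw^2},\qquad U_\Lambda=\Lambda\ln(1+Y/\Lambda).$$
Set $W(v)=0$ in case (I), and $W(v)=6\sqrt N(\sqrt v\wedge\sqrt N\nu)$ in case (II). In both cases $0\le W\le6s$. Since $(\epsilon+\sqrt v)^2\ge\epsilon D(v)$,
$$\epsilon z^2\le\Phi.\tag{5}$$

Write $g$ for the new gradient, $f$ for its conditional mean, and $\psi(g)=\frac{g^2}{N\nu}\wedge|g|$. Admissibility gives $|f|\le L$ and $\mathbb E\psi(g)\le\nu$. Hence, for $b_1,b_2\ge0$,
$$\mathbb E\big[b_1g^2\wedge b_2|g|\big]\le(b_1N\nu+b_2)\nu.\tag{6}$$

### 5.2 Two Intermediate Lemmas

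Both lemmas are conditional on $\mathcal F_t$ and $\alpha_t$. The first limits the time during which $v$ or $w$ is large. Its last step, taking the logarithm of a drift function, is a classical device for Markov chains (Kontoyiannis and Meyn, 2005).

**Lemma 2.** *For every $\Lambda>0$,* $\ U_\Lambda'-U_\Lambda\preceq_\Lambda-\frac a4(Y\wedge\Lambda)+10a\sqrt N\nu$.

*Proof.* We have $Y'=\|\kappa+\zeta\|_2$, where
$$\kappa=\big(\sqrt{N\nu^2+(1-a)v},\ \sqrt{n'}(1-a)w,\ 0\big),\qquad\zeta=\sqrt a\,(0,\ g-f,\ g).$$
Since $n'(1-a)\le n$, we have $N\nu^2\le\|\kappa\|_2^2\le(1-a)Y^2+aN\nu^2$. Therefore
$$\|\kappa\|_2\le\frac{\|\kappa\|_2^2+Y^2}{2Y}\le\Big(1-\frac a2\Big)Y+\frac a2\sqrt N\nu.$$
Concavity of the square root and the triangle inequality give
$$Y'\le\|\kappa\|_2+\frac{\langle\kappa,\zeta\rangle}{\|\kappa\|_2}+\Big(\frac{\|\zeta\|_2^2}{2\|\kappa\|_2}\wedge2\|\zeta\|_2\Big).$$
The middle term has mean zero. As $\|\zeta\|_2\le\sqrt{5a}\,(|g|\vee L)$, the last term is at most $2\sqrt5\,a\sqrt N\,\psi(|g|\vee L)$. Moreover, $\mathbb E\psi(|g|\vee L)\le\nu+L^2/(N\nu)\le2\nu$.

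Thus $\mathbb EY'\le(1-a/2)Y+10a\sqrt N\nu$, and
$$\mathbb Ee^{(U'_\Lambda-U_\Lambda)/\Lambda}=\frac{\Lambda+\mathbb EY'}{\Lambda+Y}\le\exp\Big(-\frac{aY}{2(\Lambda+Y)}+\frac{10a\sqrt N\nu}\Lambda\Big).$$
Finally, $\Lambda Y/(\Lambda+Y)\ge(Y\wedge\Lambda)/2$. ∎

The second lemma bounds the gain in energy. Its term $zf$ will cancel against Lemma 1.

**Lemma 3.**
$$\big(K'-W(v')\big)-\big(K-W(v)\big)\preceq_Hzf-\frac{3\rho}8\Phi+5\nu|z|+4a(\sqrt v\wedge H)+14as.$$

*Proof.* Let $\bar m=(1-a)m$, $\bar v=(1-a)v$, $D=D(v)$ and $B=D(\bar v)$. Put $u=\bar m/B$ and $K^0=n'u^2B/2$, the value of $K'$ at $g=0$. If $\epsilon=v=0$, then $m=z=u=\Phi=K^0=0$, and we read $g^2/B$ and $g^2/\sqrt{\bar v}$ as $+\infty$. In that case (7) and (8) below are trivial.

*Step 1: decay.* We have $(1-a)D+a\epsilon\le B\le D$. Hence $|u|\le|m|/D\le|z|\le1$ and $|u-m/D|\le a$. Also,
$$(n-\rho)\Phi=\frac{n'u^2B^2}{(1-a)D}\ge\frac{n'u^2B^2}{B-a\epsilon}\ge n'u^2(B+a\epsilon),$$
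which gives
$$K^0\le K-\frac\rho2\Phi-\frac\epsilon2u^2.\tag{7}$$
Next, $|z-m/D|\le|m|\sqrt v/(HD)$, $v/D\le\sqrt v\wedge H$ and $L/H\le N^{-1/2}$. By the AM–GM inequality and $1/\rho\le2aN$,
$$uf-zf\le aL+\sqrt{\Phi(\sqrt v\wedge H)/N}\le as+\frac\rho8\Phi+4a(\sqrt v\wedge H).\tag{8}$$

*Step 2: the new gradient.* Let $X=K'-K^0$. Since $D(v')\ge B+ag^2/H$, the Cauchy–Schwarz inequality gives
$$\frac{(\bar m+ag)^2}{D(v')}\le\frac{\bar m^2}B+aH.$$
So $X\le H/2$. Expanding the square and using $D(v')\ge B\vee\sqrt a|g|$ gives two more bounds, $X\le ug+ag^2/(2B)$ and $X\le|ug|+\sqrt a|g|/2$. Together,
$$X\le\frac H2\wedge(ug+P),\qquad P=\frac{ag^2}{2B}\wedge\Big(2|u|+\frac{\sqrt a}2\Big)|g|.$$

For $y\in\mathbb R$ and $b\ge0$,
$$\exp\big(\tfrac12\wedge(y+b)\big)\le1+y+(y^2\wedge|y|)+2b.$$
Indeed, the left side is $2$-Lipschitz in $b$. At $b=0$, use $e^y\le1+y+y^2$ if $|y|\le1$; the cases $y<-1$ and $y>1$ are immediate.

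Let $J=W(v')-W(\bar v)\ge0$. Apply the last inequality with $y=ug/H$ and $b=(P-J)_+/H$. By (6),
$$X-J\preceq_Huf+\frac{N\nu^2u^2}H+\nu|u|+2\,\mathbb E(P-J)_+.\tag{9}$$

*Step 3: the remainder.* In case (I), $N\nu^2u^2/H\le\epsilon u^2/2$. Since $B\ge\epsilon$, inequality (6) gives $\mathbb EP\le2\nu|u|+as$.

In case (II), $N\nu^2u^2/H\le\nu/2\le as/2$. We also have $P\le\frac{\sqrt ag^2}{2\sqrt{\bar v}}\wedge\frac52|g|$ and $\sqrt{v'}\le\sqrt{\bar v}+\sqrt a|g|$, so $P\sqrt{v'}\le3\sqrt ag^2$.

- If $v'\le N\nu^2$, then $P\le3\sqrt N(v'-\bar v)/\sqrt{v'}\le J$.
- If $v'>N\nu^2$, then $P\le3\sqrt{aN}\,\psi(g)$.

Hence $\mathbb E(P-J)_+\le3aN\nu\le3as$.

In both cases, (9) yields $X-J\preceq_Huf+\epsilon u^2/2+5\nu|z|+7as$. Combine this with (7), (8) and $W(v)-W(\bar v)\le aW(v)\le6as$. ∎

### 5.3 Two Core Results

Restoring the coordinate indices, define the total energy
$$\mathcal E=F(x)+\gamma\sum_{i=1}^d\big(K_i-W_i(v_i)+20U_{H_i,i}\big).$$

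**Lemma 4.** *Let $c=21\gamma\|H\|_1$. Under (3) and (4), given $\mathcal F_t$,*
$$\mathcal E'-\mathcal E\preceq_c-\gamma\Big(\frac\rho4\|\Phi\|_1+a\|Y\wedge H\|_1\Big)+C\gamma a\|s\|_1.$$
*At time $1$, each coordinate satisfies $U_\Lambda\preceq_\Lambda4\sqrt N\nu$, and $\mathcal E_1-F(x_1)\preceq_c2c$.*

*Proof.* Condition also on $\alpha_t$. By (E2), we may add Lemma 3 and $20$ times Lemma 2 (with $\Lambda=H_i$) over all coordinates. Since $\sqrt v\le Y$,
$$\big(\mathcal E'-F(x')\big)-\big(\mathcal E-F(x)\big)-\gamma\langle f,z\rangle\preceq_c\gamma\sum_i\Big(-\frac{3\rho}8\Phi_i-a(Y_i\wedge H_i)+5\nu_i|z_i|+214as_i\Big).$$
The right side is $\mathcal F_t$-measurable. Add Lemma 1, using (E1) and (E3). The inner products cancel, and the coefficient of $\nu_i|z_i|$ becomes $16$. In case (I), inequality (5) gives
$$16\nu|z|\le\frac\rho8\Phi+\frac{512\nu^2}{\rho\epsilon}\le\frac\rho8\Phi+1024as.$$
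In case (II), $16\nu|z|\le16as$. This proves the first claim.

At time $1$ we have $n=1$, $K\le H/2$ and $\mathbb EY\le\sqrt N\nu+3L\le4\sqrt N\nu$. Thus $\mathbb Ee^{U_\Lambda/\Lambda}\le1+4\sqrt N\nu/\Lambda$. The last claim follows from (E1), (E2) and $\sqrt N\nu\le H/2$. ∎

To connect the energy with Definition 2, fix the trajectory. Let $y_1=x_1$, and let $y_t$ equal $x_t$ with probability $1/n_t$ and $y_{t-1}$ otherwise. Its mean is $\bar x_t$. Put
$$\mu_t=m_t-w_t,\qquad\chi_t^2=\mathbb E_y\|y_t-x_t\|_2^2,\qquad\omega_t=\|x_{t+1}-x_t\|_2.$$
The vector $\mu_t$ averages $f_1,\dots,f_t$ with the weights of $y_t$. The variance of $y_t$ is at most $\chi_t^2$. So, if no step has been truncated,
$$\|\nabla F(\bar x_t)\|_1^{[\lambda]}\le\|\mu_t\|_1+\lambda\chi_t^2.\tag{10}$$

**Lemma 5.** *Under (3):*

*(a) In each coordinate, if $\sqrt NL\le\Lambda\le H$ and $\bar Y=Y\wedge\Lambda$, then $|\mu|\le\sqrt{\Phi(\epsilon+2\bar Y)}+\bar Y/\sqrt n$.*

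*(b) $n'\chi'^2\le(1-\frac1{2N})n\chi^2+2Nn\omega^2$.*

*Proof.* (a) If $Y\ge\Lambda$, then $|\mu|\le L\le\bar Y/\sqrt n$. Otherwise $\sqrt v\le\bar Y\le H$, so $D(v)\le\epsilon+2\bar Y$ and $|w|\le\bar Y/\sqrt n$. Now use $|\mu|\le|m|+|w|$.

(b) Minkowski's inequality gives $n'\chi'^2\le(n-\rho)(\chi+\omega)^2$. Use $n-\rho\le n(1-1/N)$ and $(\chi+\omega)^2\le(1+\frac1{2N})\chi^2+(1+2N)\omega^2$. ∎

### 5.4 Proof of Theorem 1

*Proof.* Run the confined process on $\mathcal X=\mathcal X(\Gamma,R)$. The sequence $n_t=N(1-\beta^t)$ satisfies (3), with $\rho_t=n_t/N=1-\beta^t$. Take
$$s_i=\epsilon+\frac{N\nu_i^2}{\epsilon\vee\nu_i},\qquad H_i=\sqrt NL_i+2s_i.$$
Then (4) holds, in case (I) if $\epsilon\ge\nu_i$ and in case (II) otherwise. In particular, $\|s\|_1=S\ge\sqrt N\|\nu\|_1$.

From $\beta^t\le1/(1+t/N)$ we get $1/n_t\le1/N+1/t$. Since $\ell\ge1+\ln T$, the hypothesis on $T$ gives
$$\sum_{t=1}^T\frac1{n_t}\le\frac{2T}N,\qquad N\|L\|_1\ell\le T\|\nu\|_1,\qquad\|H\|_1\ell\le\frac{3TS}N.\tag{11}$$

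*Energy.* Apply (E3) to Lemma 4, and use (11) and $\mathcal E\ge F(x)-6\gamma S$. With probability at least $1-e^{-\ell}$, for all $t\le T$,
$$F(x_{t+1})+\frac\gamma4\sum_{k=1}^t\rho_k\|\Phi_k\|_1\le F(x_1)+C\gamma TS/N.\tag{12}$$
By Assumption 1, this implies
$$\sum_{t=1}^T\rho_t\|\Phi_t\|_1\lesssim TQ.\tag{13}$$

*Noise.* Let $\Lambda_i=\sqrt NL_i$ and $\bar Y_t=Y_t\wedge\Lambda$. Apply (E2) and (E3) to Lemma 2, starting from the initial bound in Lemma 4. With probability at least $1-e^{-\ell}$,
$$\frac1{4N}\sum_{t=1}^T\|\bar Y_t\|_1\le\Big(4+\frac{20T}N\Big)\sqrt N\|\nu\|_1+\sqrt N\|L\|_1\ell.$$
By (11), this gives
$$\sum_{t=1}^T\|\bar Y_t\|_1\lesssim T\sqrt N\|\nu\|_1.\tag{14}$$

*Movement.* Let $b_t=\rho_t\|z_t\|_2^2\le d$. The variable $X=(\alpha_t\wedge\ell)^2b_t/(2d\ell)$ lies in $[0,\alpha_t/2]$. Since $e^X\le1+Xe^X$ and $\mathbb E[\alpha_t^2e^{\alpha_t/2}]=16$, we have $(\alpha_t\wedge\ell)^2b_t\preceq_{2d\ell}16b_t$ given $\mathcal F_t$. So, with probability at least $1-(T+1)e^{-\ell}$, all of $\alpha_1,\dots,\alpha_T$ are at most $\ell$ and
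$$\sum_{t=1}^T\rho_t\omega_t^2\le\gamma^2\Big(16\sum_{t=1}^Tb_t+2d\ell^2\Big).$$

We now work on the intersection of these three events. Its probability is at least $1-(T+3)e^{-\ell}\ge1-\delta$. By $b_t\le d$, (5) and (13), we have $\sum_tb_t\lesssim TV$. Also $V\ge d/N$, so $d\ell^2\le TV$. By (11), $\sum_t1/\rho_t\le2T$. The last display and the Cauchy–Schwarz inequality therefore give
$$\sum_{t=1}^T\rho_t\omega_t^2\lesssim\gamma^2TV,\qquad\sum_{t=1}^T\omega_t\lesssim\gamma T\sqrt V.\tag{15}$$

*Removing the confinement.* The constants in (12) and (15) are absolute and do not depend on $\mathcal X$. Choose $C_0$ strictly larger than them. Then $F(x_t)<F(x_1)+\Gamma$ and $\|x_t-x_1\|_2<R$ for all $t\le T+1$. Since $F$ is continuous, these iterates are interior points of $\mathcal X$. By Fact 2, they are the iterates of Adam, and (10) applies.

*Stationarity.* Multiply Lemma 5(a) by $\rho_t$, and note that $\rho_t\le\sqrt{\rho_t}$ and $\rho_t/\sqrt{n_t}\le N^{-1/2}$. The Cauchy–Schwarz inequality over times and coordinates, with (13) and (14), gives
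$$\frac1T\sum_{t=1}^T\rho_t\|\mu_t\|_1\lesssim\sqrt{Q\big(d\epsilon+\sqrt N\|\nu\|_1\big)}+\|\nu\|_1.\tag{16}$$
The first term dominates the second, because $Q\ge\|\nu\|_1/\sqrt N$. The atom of $\tau$ at $T$ contributes at most $N\|L\|_1/T\le\|\nu\|_1$, so $\mathbb E_\tau\|\mu_\tau\|_1$ obeys the same bound.

Finally, sum Lemma 5(b) over $t<T$, starting from $\chi_1=0$. With (15), this gives
$$\mathbb E_\tau\chi_\tau^2=\frac1T\Big(\sum_{t<T}\rho_t\chi_t^2+n_T\chi_T^2\Big)\le\frac{4N^2}T\sum_{t<T}\rho_t\omega_t^2\lesssim\gamma^2N^2V.$$
Substituting both bounds into (10) completes the proof. ∎

## 6 Conclusion

Adam with a randomly scaled learning rate needs neither global Lipschitzness nor a noise moment of order above one. With suitable tuning, it stays with high probability in a region fixed in advance. Under moment bounds on a sublevel set, it reaches the exponents known for clipped Adam under global assumptions, and a horizon-free schedule loses only a factor $\ln^2T$.

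Three questions remain. First, our proof still needs the random scaling, and it treats only $\beta_1=\beta_2$. Second, the fastest rate and the confinement to a ball of fixed radius use a tuned stabilizer; with $\epsilon=0$ we obtain only the rate in Remark 1. Third, Corollary 1 uses local constants, and Theorem 2 uses $p$ and, when $\Gamma<\infty$, a small enough $\gamma$. Choosing these along the trajectory is left for future work.

## Appendix A: Proof of Fact 1

*Proof.* Part (a) is immediate from Definition 1.

For (b), uniform integrability bounds $\mathbb E|g_i|$ on $\mathcal X$, which gives $L_i$. Choose $M$ with $\mathbb E[|g_i|\mathbf 1[|g_i|>M]]\le\nu_i/2$ on $\mathcal X$. Then $\mathbb E\psi(g_i)\le M^2/(N\nu_i)+\nu_i/2$, so both conditions hold for large $N$.

For (c), fix a coordinate. We have $\mathbb E|g|\le G+\sigma\le\sqrt N\nu$, since $q\ge2$. Also $\psi(x+y)\le4\psi(x)+4\psi(y)$ and $\psi(y)\le|y|^p(N\nu)^{1-p}$. Hence
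$$\mathbb E\psi(g)\le\frac{4G^2}{N\nu}+\frac{4\sigma^p}{(N\nu)^{p-1}}\le\frac\nu{16}+\frac\nu2\le\nu.\qquad∎$$

## Appendix B: Proof of Corollary 3

*Proof.* Work on the event of Section 5.4, and let $j=\lceil N\rceil$. The condition $T\ge N\ell^2$ forces $T\ge2$, hence $\ell>2$ and $T\ge2j$. Summing the identity $n_{k+1}\mu_{k+1}=(n_k-\rho_k)\mu_k+\nabla F(x_{k+1})$ gives
$$h_t:=\frac1j\sum_{k=t+1}^{t+j}\nabla F(x_k)=\frac1j\Big(n_{t+j}\mu_{t+j}-n_t\mu_t+\sum_{k=t}^{t+j-1}\rho_k\mu_k\Big).$$
Since $n_k\le j\rho_k$, inequalities (16) and (15), with the tuning of Corollary 1, give
$$\sum_{t\le T-j}\|h_t\|_1\le3\sum_{k\le T}\rho_k\|\mu_k\|_1\lesssim T\varepsilon,\qquad\sum_{t\le T-j}\ \sum_{k=t}^{t+j-1}\omega_k\lesssim\frac{N\sqrt d\Delta}\varepsilon\le Tr.$$
By Markov's inequality, for a large absolute $C$, at least nine tenths of these $t$ satisfy both $\|h_t\|_1\le C\varepsilon$ and $\sum_{k=t}^{t+j-1}\omega_k\le Cr$. For each such $t$, the vector $h_t$ lies in the required convex hull. ∎

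## Appendix C: Proof of Theorem 2

*Proof.* Run the confined process on $\mathcal X(\Gamma,\infty)$. For the step from $t$ to $t+1$, apply the lemmas with $\eta_t,\epsilon_t$ in place of $\gamma,\epsilon$, with $L=G+\sigma$, and with
$$N_t=\frac{n_{t+1}}{3\theta},\qquad\nu_{t,i}=\frac{A_0\epsilon_t}{\sqrt{N_t}},\qquad s_{t,i}=A_0^2\epsilon_t,\qquad H_{t,i}=\frac{A_1\gamma}{\eta_t}.$$

*Conditions.* Since $2q\theta=1-3\theta$, concavity of $t\mapsto n_t$ gives $\rho_t\ge3\theta$. So (3) holds, and $n_t\le N_t\le2n_t/(3\theta)$. In particular, $N_t^{1/2-1/q}=O(t^{(q-2)\theta})$. By Fact 1, a large enough $A_0\ge1$ makes $(L,\nu_t)$ an $N_t$-admissible pair for every $t$. Since $H_{t,i}\ge A_1t^{(q+1)\theta}$, a large enough $A_1$ gives (4) in case (I), so $W=0$. Both constants depend only on $p,G,\sigma,\epsilon$. The scale $c=21dA_1\gamma$ in Lemma 4 is the same at every step.

*Changing parameters.* For a fixed state $(n,m,v,w)$, the two coordinate terms of the energy are
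$$\eta_tK=\frac{nm^2/2}{(\epsilon_t+\sqrt v)/\eta_t+v/(A_1\gamma)},\qquad\eta_tU_{H_t}=A_1\gamma\ln\Big(1+\frac{\sqrt{A_0^2\eta_t^2\epsilon_t^2+\eta_t^2(v+nw^2)}}{A_1\gamma}\Big).$$
Both are nonincreasing in $t$, because $\epsilon_t$ is nondecreasing while $\eta_t$ and $\eta_t\epsilon_t$ decrease. Switching to the next parameters therefore cannot increase the energy, and the inequalities of Lemma 4 telescope.

*Confinement.* The error terms are summable, since
$$\sum_{t\ge1}\frac{\eta_t\epsilon_t}{n_{t+1}}\le\gamma\epsilon\sum_{t\ge1}\frac1{t\ln^2(et)}\le2\gamma\epsilon.$$
Let $\mathcal D_t=\frac{3\theta}4\|\Phi_t\|_1+\|Y_t\wedge H_t\|_1/(2n_t)$. By (E3), with probability at least $1-\delta/2$, for all $T$,
$$F(x_{T+1})+\sum_{t=1}^T\eta_t\mathcal D_t\le F(x_1)+A\gamma\ln(2/\delta).$$
By the hypothesis on $\gamma$ and Fact 2, the confined process then equals Adam at all times. Moreover, $\sum_{t\ge1}\eta_t\mathcal D_t=O(1)$. From here on, $O(\cdot)$ hides the parameters listed for $A'$. With probability at least $1-\delta/2$, we also have $\alpha_t\le\ln(4t^2/\delta)$ for all $t$. We work on both events.

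*Stationarity.* Lemma 5(a) with $\Lambda=H_{t,i}$ and the AM–GM inequality give
$$\|\mu_t\|_1=O\big(\sqrt{n_t}\,\mathcal D_t+\epsilon_t/\sqrt{n_t}\big)=O\big(t^{1-2\theta}\ln^2(et)\,\eta_t\mathcal D_t+t^{-2\theta}\big).$$
Hence $\sum_{t\le T}\|\mu_t\|_1=O(T^{1-2\theta}\ln^2(eT))$.

Summing Lemma 5(b) gives $\sum_{t\le T}\chi_t^2=O(\sum_{t\le T}n_t^2\omega_t^2)$. By (5),
$$n_t^2\omega_t^2\le\frac{n_t^2\alpha_t^2\eta_t^2}{\epsilon_t}\|\Phi_t\|_1=O(t^{1-2\theta})\,\eta_t\mathcal D_t.$$
So $\sum_{t\le T}\chi_t^2=O(T^{1-2\theta})$. The theorem follows from (10). ∎
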